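\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=32mm]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A sharp threshold for controllability to trajectories]{A Sharp Threshold
for Controllability to Trajectories of Impulsive Non-linear Fractional Diffusion
with Restarted Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Caputo diffusion of order $0<q<1$ on a smooth bounded domain, with the
memory restarted at each impulse and with controls in an arbitrary non-empty,
non-dense open set. Let the impulses accumulate at the final time, with gaps
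$\tau_k$ such that $k\log(\tau_k/\tau_{k+1})$ has a limit. If
$\liminf k\tau_k^{q/2}$ is large, the system can be steered exactly to every
bounded trajectory. This holds for globally Lipschitz pointwise non-linearities,
pointwise jump maps of size $O(\tau_k^q)$ and sublinear non-local conditions.
If the lower limit is small, even the linear system is not null controllable.
The critical rate is therefore $\tau_k\asymp k^{-2/q}$. With $m$ impulses and a
fixed control budget, the optimal worst-case terminal error of the linear system
is $m^{-(2-q+o(1))m}$. The main tool is a Carleman estimate for products of
Mittag-Leffler operators.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the fractional diffusion system
\begin{equation}
\label{sys}
\left\lbrace
\begin{array}{l}
{}^{C}D_{t_{k-1}}^{q}x(t)+Ax(t)=f(t,x(t))+Bu(t),\quad t\in(t_{k-1},t_k],\\[1mm]
x(0)+g(x)=x_0\in X,\qquad x(t_k^+)-x(t_k)=I_k(x(t_k))+Bv_k,\quad k\geq1.
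\end{array}
\right.
\end{equation}
Here $0<q<1$, $X=L^2(\Omega)$ for a bounded connected open set
$\Omega\subset\mathbb R^d$ with smooth boundary, and $A=-\Delta$ with Dirichlet
conditions. The operator $B$ is multiplication by the indicator function of a
non-empty open set $\omega\subset\Omega$. The controls are $u$ and $v=(v_k)$, the
maps $f$ and $I_k$ are non-linear, and $g$ is a non-local term. The
\emph{schedule} $0=t_0<t_1<\cdots$ is either finite, with $t_{m+1}=b$ and jumps
at $t_1,\ldots,t_m$, or infinite, with $t_k\uparrow b<\infty$. We write
\[
\tau_k=t_k-t_{k-1},\qquad a_k=\tau_k^q,
\]
and call $(t_{k-1},t_k]$ the $k$th \emph{step}. The \emph{linear system} is
\eqref{sys} with $f=I_k=g=0$.

Fractional derivatives model media with memory, and an impulsive model has to say
what happens to the memory at an impulse. In \eqref{sys} it is restarted: the lower
limit of the derivative moves to the last impulse time. This convention underlies
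the mild solutions of Guechi, Debbouche and Torres \cite{GDT}, whose system with
distributed and jump controls is our starting point. Its effect on the stability of
scalar equations is studied in \cite{Kh}.

In \cite{GDT}, as in much of the literature, exact controllability is set aside
because the solution operators are compact. Approximate controllability is studied
instead, under a controllability assumption on the linear part. Compactness does
not, however, exclude exact controllability \emph{to trajectories}. The heat
equation has this property \cite{LR}, even with a globally Lipschitz non-linearity
\cite{FI}, and it can be brought to zero by impulses that accumulate at the final
time \cite{BP}. For Caputo diffusion without impulses the situation is different.
Fujishiro and Yamamoto proved approximate controllability of the linear equation
\cite{FY}, but L\"u and Zuazua showed that it cannot be brought to rest \cite{LuZ}.
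Pandolfi \cite{Pa}, and Chorfi, Et-tahri and Maniar \cite{CEM}, showed that localized
controls cannot in general achieve even $x(b)=0$.

We prove that restarting the memory can remove this obstruction, and we find how
often it must be restarted. Consider an infinite schedule for which
$k\log(\tau_k/\tau_{k+1})$ has a limit, and put
\begin{equation}
\label{ell}
\ell=\liminf_{k\to\infty}k\,\tau_k^{q/2}\in[0,\infty].
\end{equation}
There are constants $\ell_\pm\in(0,\infty)$, depending only on $q,\Omega,\omega$,
with the following properties.
\begin{itemize}
\item If $\ell>\ell_+$, then \eqref{sys} is exactly controllable to bounded
trajectories, by $u$ alone or by $v$ alone (Theorem~\ref{T:main}). Here $f$ and
$I_k/a_k$ act pointwise, are uniformly Lipschitz with an arbitrary constant and are
uniformly bounded at zero, while $g$ is continuous and sublinear.
\item If $\ell<\ell_-$ and $\omega$ is not dense, then the linear system is not null
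controllable, even by both controls together (Theorem~\ref{T:sharp}).
\end{itemize}
Thus controllability holds in every geometry exactly when $k^2\tau_k^q\to\infty$.
To our knowledge, this is the first positive result of this kind for impulsive Caputo
diffusion with localized controls.

For finite schedules and non-dense $\omega$, null controllability always fails, and
the natural question is one of optimal control. With $m$ equally spaced impulses and
$g=0$, controls of bounded cost bring the non-linear system to any trajectory with
relative error $e^{-cm}$ (Theorem~\ref{T:finite}). For the linear system, the optimal
worst-case error is $m^{-(2-q+o(1))m}$ (Theorem~\ref{T:opt}). We do not treat
derivatives with a fixed lower limit, or the Volterra term allowed in \cite{GDT}, and
we do not prove that $\ell_-$ and $\ell_+$ can be taken equal.

The closest techniques come from time discretizations of the heat equation. Zheng
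\cite{Zh} showed that the implicit Euler scheme is not null controllable. Boyer and
Hern\'andez-Santamar\'ia \cite{BH} proved time-discrete Carleman estimates, which give
exponentially small targets. For uniform steps, L\"u and Wang \cite{LW} reach Carleman
parameters as large as the inverse square root of the time step. Our estimate has the
analogous range, but concerns the non-local operators $E_q(-a_kA)$ with varying $a_k$.
We obtain it from an elliptic estimate through von Neumann's inequality.

Section~\ref{s2} collects definitions and tools. The Carleman estimate is proved in
Section~\ref{s3} and applied to \eqref{sys} in Section~\ref{s4}. Section~\ref{s5}
proves that the threshold is sharp and treats finitely many impulses.

\section{Preliminaries}
\label{s2}

The norm and inner product of $X$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.
Positive constants $C,c$, with or without a numerical index, depend only on
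$q,\Omega,\omega$. Constants with index $L$ may also depend on the Lipschitz bound $L$
introduced in Section~\ref{s4}.

\begin{definition}
The Caputo derivative of order $q$ with lower limit $s$ is
\[
{}^{C}D_s^qx(t)=\frac1{\Gamma(1-q)}\int_s^t(t-r)^{-q}x'(r)\,dr .
\]
\end{definition}

Let $E_q$ be the Mittag-Leffler function. Put
\[
E(\zeta)=E_q(-\zeta),\qquad G(\zeta)=\frac{1-E(\zeta)}{\zeta},\qquad
\gamma=G(0)=\frac1{\Gamma(1+q)}\geq1 .
\]
We use two standard facts \cite{GKMR}. There is a probability density $M$ on
$(0,\infty)$, with all exponential moments finite, such that
\begin{equation}
\label{sub}
E(\zeta)=\int_0^\infty e^{-r\zeta}M(r)\,dr .
\end{equation}
Moreover, $|E(\zeta)|+|E'(\zeta)|\leq C/(1+|\zeta|)$ for $\Re\zeta\geq-1$. Hence $G$,
$\zeta E'$ and $\zeta G'=-E'-G$ are bounded on this half-plane. We also use
\cite[Theorem~4]{Si}:
\begin{equation}
\label{simon}
\frac1{1+\Gamma(1-q)s}\leq E(s)\leq\frac1{1+\gamma s},\qquad s\geq0 .
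\end{equation}
The solution operators are $S_q(t)=E(t^qA)$ and $T_q(t)=-qt^{q-1}E'(t^qA)$. They are
compact and norm continuous for $t>0$, and
\[
\|S_q(t)\|\leq1,\qquad \|T_q(t)\|\leq q\gamma t^{q-1},\qquad
\int_0^tT_q(s)\,ds=t^qG(t^qA).
\]

Let $PC$ be the space of bounded $X$-valued functions on the union of the steps that
are continuous on each step, with the supremum norm. A pair of controls is
\emph{admissible} if its cost
\[
\mathcal N(u,v)=\sum_k\|v_k\|+\sum_ka_k\|u\|_{L^\infty(t_{k-1},t_k;X)}
\]
is finite.

\begin{definition}[Cf.\ \cite{GDT}]
A mild solution of \eqref{sys} is a function $x$ that satisfies the second line of
\eqref{sys}, with $x(0)=x(0^+)$, and, for $t\in(t_{k-1},t_k]$,
\begin{equation}
\label{mild}
x(t)=S_q(t-t_{k-1})x(t_{k-1}^+)+\int_{t_{k-1}}^tT_q(t-s)\,[f(s,x(s))+Bu(s)]\,ds .
\end{equation}
A \emph{trajectory} is a bounded function $\bar x$, defined for $t>t_K$ for some
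$K\geq0$, that satisfies \eqref{mild} and the jump conditions for $k>K$ with $u=v=0$.
\end{definition}

\begin{definition}
System \eqref{sys} is \emph{exactly controllable to trajectories} if, for every
$x_0\in X$ and every trajectory $\bar x$, there are admissible controls and a mild
solution $x$ with $\|x(t)-\bar x(t)\|\to0$ as $t\uparrow b$. The linear system is
\emph{null controllable} if this holds for $\bar x=0$.
\end{definition}

For a real Lipschitz function $\Phi$ on $\Omega$, put $\|z\|_\Phi=\|e^\Phi z\|$. The
same symbol denotes the corresponding operator norm. We complexify $X$ when needed.

\begin{lemma}
\label{L:vn}
Let $a,\eps>0$ and $a\|\nabla\Phi\|_\infty^2\leq\eps$. If $h$ is bounded and
holomorphic on $\{\Re\zeta>-\eps\}$, then $\|h(aA)\|_\Phi\leq\sup|h|$.
\end{lemma}

\begin{proof}
For $z\in D(A)$,
\[
\Re\langle Az,e^{2\Phi}z\rangle=\|\nabla(e^\Phi z)\|^2-\|e^\Phi z\nabla\Phi\|^2 .
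\]
Thus $aA+\eps$ is accretive in the weighted space, and
$Y=(1-aA-\eps)(1+aA+\eps)^{-1}$ is a contraction there. Write
$h(\zeta)=\tilde h\big(\frac{1-\zeta-\eps}{1+\zeta+\eps}\big)$, with $\tilde h$
holomorphic in the unit disc. Von Neumann's inequality \cite{NF} gives
$\|\tilde h(rY)\|_\Phi\leq\sup|h|$ for $0<r<1$. By the spectral theorem,
$\tilde h(rY)\to h(aA)$ strongly as $r\uparrow1$.
\end{proof}

\begin{lemma}[See {\cite[Lemma~1.1]{FI}}]
\label{L:fi}
There is $\psi\in C^\infty(\overline\Omega)$ with $\psi>0$ in $\Omega$, $\psi=0$ on
$\partial\Omega$ and $\nabla\psi\neq0$ on $\overline\Omega\setminus\omega$.
\end{lemma}

\begin{lemma}[See \cite{LR,LZ}]
\label{L:lr}
If $z$ is a combination of eigenfunctions of $A$ with eigenvalues at most $\lambda$,
then $\|z\|\leq Ce^{C\sqrt\lambda}\|Bz\|$.
\end{lemma}

\begin{lemma}[Kakutani--Fan--Glicksberg theorem \cite{Gl}]
\label{L:kak}
Let $\mathcal C$ be a non-empty compact convex subset of a Fr\'echet space. A
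set-valued map of $\mathcal C$ into itself with closed graph and non-empty convex
values has a fixed point.
\end{lemma}

\section{A Carleman estimate}
\label{s3}

We begin with a stationary version of the computation of Fursikov and Imanuvilov
\cite{FI}. We include the proof because the range of the spectral parameter matters.

\begin{lemma}
\label{L:ell}
There are a smooth function $\varphi\geq1$ on $\overline\Omega$ and $\mu_0\geq1$ such
that, with $\|z\|_\mu=\|e^{\mu\varphi}z\|$,
\[
\|z\|_\mu\leq C\mu^{-3/2}\|(A-\alpha-i\beta)z\|_\mu+C\|Bz\|_\mu
\]
for all $z\in D(A)$, $\mu\geq\mu_0$ and real $\alpha,\beta$ with
$\alpha\leq\mu^2+|\beta|/2$.
\end{lemma}

\begin{proof}
Take $\psi$ from Lemma~\ref{L:fi} and $\mu\geq\lambda\geq1$. Put
$\varphi=e^{\lambda\psi}$, $\Phi=\mu\varphi$ and $y=e^\Phi z$. Until $\lambda$ is fixed,
the constants do not depend on it. We have $e^\Phi(A-\alpha-i\beta)z=P_1y+P_2y$, where
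\[
P_1=-\Delta-|\nabla\Phi|^2-\alpha,\qquad P_2=2\nabla\Phi\cdot\nabla+\Delta\Phi-i\beta .
\]
Integration by parts gives
\begin{multline*}
2\Re\langle P_1y,P_2y\rangle=4\int_\Omega\Phi''(\nabla y,\nabla\bar y)
+\int_\Omega\big(4\Phi''(\nabla\Phi,\nabla\Phi)-\Delta^2\Phi\big)|y|^2\\
-2\int_{\partial\Omega}\partial_n\Phi\,|\partial_ny|^2 .
\end{multline*}
Here $\partial_n\Phi\leq0$, $\nabla\Phi=\lambda\Phi\nabla\psi$,
$\Phi''=\Phi(\lambda^2\nabla\psi\otimes\nabla\psi+\lambda\psi'')$ and
$|\Delta^2\Phi|\leq C\lambda^4\Phi\leq C\lambda^3\Phi^3$. With $Q=\int\Phi|\nabla y|^2$
and $R=\int\Phi^3|y|^2$, it follows that
\begin{equation}
\label{cross}
2\Re\langle P_1y,P_2y\rangle\geq4\lambda^4\int_\Omega|\nabla\psi|^4\Phi^3|y|^2
-C\lambda^3R-C\lambda Q .
\end{equation}
Take the real part of $\langle P_1y,\Phi y\rangle$ and the imaginary part of
$\langle P_2y,\Phi y\rangle$. Since $\alpha\leq\Phi^2+|\beta|/2$ and
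$\|\Phi y\|^2\leq R$, we obtain
\begin{align*}
Q&\leq\|P_1y\|R^{1/2}+C\lambda^2R+\frac{|\beta|}2\int_\Omega\Phi|y|^2,\\
|\beta|\int_\Omega\Phi|y|^2&\leq\|P_2y\|R^{1/2}+C\lambda^2R+Q .
\end{align*}
Hence $Q\leq2(\|P_1y\|+\|P_2y\|)R^{1/2}+C\lambda^2R$. The term $C\lambda Q$ in
\eqref{cross} is therefore at most $\|P_1y\|^2+\|P_2y\|^2+C\lambda^3R$, and
\[
\|P_1y+P_2y\|^2\geq\int_\Omega\big(4\lambda^4|\nabla\psi|^4-C\lambda^3\big)\Phi^3|y|^2 .
\]
Fix $\lambda$ so that the bracket is at least $1$ outside $\omega$, and take
$\mu_0=\lambda$.
\end{proof}

We keep this weight and put $\Lambda=\|\varphi\|_\infty+\|\nabla\varphi\|_\infty$. From
now on, $H$ denotes either the constant function $1$ or the function $G$. These choices
will correspond to jump controls and to distributed controls.

\begin{lemma}
\label{L:step}
There is $\eps_0\in(0,\Lambda^{-2}]$ with the following property. If $\mu\geq\mu_0$,
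$0<a\mu^2\leq\eps_0$, and $\sigma\in\mathbb C$ satisfies $|\sigma|\geq e^{-a\mu^2/2}$, then
\[
\|z\|_\mu\leq\frac{C}{a\mu^{3/2}}\|(\sigma-E(aA))z\|_\mu+C\|BH(aA)z\|_\mu,
\qquad z\in X .
\]
\end{lemma}

\begin{proof}
Since $E(\zeta)=1-\gamma\zeta+O(\zeta^2)$, there is $r\in(0,1/2)$ such that, for
$|\zeta|,|\zeta'|\leq r$,
\begin{equation}
\label{local}
|E(\zeta)-E(\zeta')|\geq c|\zeta-\zeta'|,\quad |H(\zeta)|\geq c,\quad
\log|E(\zeta)|\leq-\gamma\Big(\Re\zeta-\frac{|\zeta|}3\Big).
\end{equation}
By \eqref{sub}, $|E|<1$ on $\{\Re\zeta\geq0\}\setminus\{0\}$, because $M$ is a density.
Also, $E$ tends to zero at infinity in $\{\Re\zeta\geq-1\}$. So there are
$\eps,\eta\in(0,1/2)$ such that $|E(\zeta)|\leq1-2\eta$ at all points of
$\Pi=\{\Re\zeta>-\eps\}$ with $|\zeta|\geq r/2$. Take
$\eps_0=\min\{\eps\Lambda^{-2},\eta\}$. Then Lemma~\ref{L:vn} applies on $\Pi$ with
$\Phi=\mu\varphi$, we have $a\mu^{3/2}\leq1$, and
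\begin{equation}
\label{far}
|\sigma-E(\zeta)|\geq\eta\qquad\text{for }\zeta\in\Pi,\ |\zeta|\geq r/2 .
\end{equation}
Put $\mathcal E=\|(\sigma-E(aA))z\|_\mu$.

Suppose first that $\sigma$ is outside the open set $E(\{|\zeta|<r\})$. Its distance to
the compact subset $E(\{|\zeta|\leq r/2\})$ is then at least $c$. Together with
\eqref{far}, this bounds $1/(\sigma-E)$ on $\Pi$, and Lemma~\ref{L:vn} gives
$\|z\|_\mu\leq C\mathcal E$.

Otherwise $\sigma=E(\zeta_0)$ with $|\zeta_0|<r$. By \eqref{local} and \eqref{far}, the
functions
\[
\frac{\zeta-\zeta_0}{(1+\zeta)(\sigma-E(\zeta))}\qquad\text{and}\qquad
\frac{H(\zeta)-H(\zeta_0)}{\sigma-E(\zeta)}
\]
are holomorphic and bounded by $C$ on $\Pi$. Let
$\tilde z=(1+\zeta_0)(1+aA)^{-1}z\in D(A)$. Then
$z-\tilde z=(aA-\zeta_0)(1+aA)^{-1}z$ and
$(aA-\zeta_0)\tilde z=(1+\zeta_0)(z-\tilde z)$. Lemma~\ref{L:vn} yields
\begin{equation}
\label{three}
\|z-\tilde z\|_\mu+\|(aA-\zeta_0)\tilde z\|_\mu+\|H(aA)z-H(\zeta_0)z\|_\mu\leq C\mathcal E .
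\end{equation}
Write $\zeta_0=a(\alpha+i\beta)$. The bound on $|\sigma|$ and \eqref{local} give
$\alpha\leq\mu^2/2+(|\alpha|+|\beta|)/3$, hence $\alpha\leq\mu^2+|\beta|/2$.
Lemma~\ref{L:ell} and \eqref{three} now give
\[
\|z\|_\mu\leq\|\tilde z\|_\mu+C\mathcal E\leq\frac{C\mathcal E}{a\mu^{3/2}}+C\|Bz\|_\mu .
\]
Finally, $\|Bz\|_\mu\leq C\|BH(aA)z\|_\mu+C\mathcal E$, by \eqref{three} and
$|H(\zeta_0)|\geq c$.
\end{proof}

\begin{theorem}
\label{T:carl}
There is $c_1>0$ with the following property. Let $\mu\geq\mu_0$, $0<a\mu^2\leq\eps_0$
and $\kappa=a\mu^{3/2}$. Suppose that numbers $a_k,\theta_k$, $k\in\mathbb Z$, satisfy
\[
e^{-3}a\leq a_k\leq a,\qquad e^{-a_k\mu^2/2}\leq\theta_k\leq2,\qquad
|\theta_{k+1}-\theta_k|+\Big|\log\frac{a_{k+1}}{a_k}\Big|\leq c_1\kappa^2 .
\]
Put $S_k=E(a_kA)$ and $H_k=H(a_kA)$. Then every finitely supported sequence $(Z_k)$ in
$X$ satisfies
\begin{equation}
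\label{carl}
\sum_k\|Z_k\|_\mu^2\leq\frac C{\kappa^2}\sum_k\|\theta_kZ_{k-1}-S_kZ_k\|_\mu^2
+C\sum_k\|BH_kZ_k\|_\mu^2 .
\end{equation}
\end{theorem}

\begin{proof}
Fix $j$. Apply Lemma~\ref{L:step} with $a_j$, $\sigma=\theta_je^{is}$ and
$z=\sum_kZ_ke^{iks}$. Squaring and integrating in $s$, we get \eqref{carl} with
$\theta_k,S_k,H_k$ replaced by $\theta_j,S_j,H_j$.

Let $R\geq1$ and $n=\lceil R/\kappa\rceil\leq2R/\kappa$. Let $\chi_k$ be the positive
multiple of $(1-|k|/n)_+$ with $\sum\chi_k^2=1$. Then
$\sum(\chi_k-\chi_{k-1})^2\leq Cn^{-2}$. We apply the estimate frozen at $j$ to the
sequence $(\chi_{k-j}Z_k)_k$. Its residual is
\begin{multline*}
\chi_{k-j}(\theta_kZ_{k-1}-S_kZ_k)+\theta_j(\chi_{k-j-1}-\chi_{k-j})Z_{k-1}\\
+\chi_{k-j}\big[(\theta_j-\theta_k)Z_{k-1}-(S_j-S_k)Z_k\big].
\end{multline*}
By Lemma~\ref{L:vn}, applied to $\zeta E'$ and $\zeta H'$, the operators
$s\partial_sE(sA)$ and $s\partial_sH(sA)$ have weighted norm at most $C$ for $0<s\leq a$.
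Thus, for $|k-j|\leq n$,
\[
|\theta_j-\theta_k|+\|S_j-S_k\|_\mu+\|H_j-H_k\|_\mu\leq Cnc_1\kappa^2\leq Cc_1R\kappa .
\]
Summing over $j$, and using $\kappa\leq1$, we obtain \eqref{carl} with the extra term
$C(R^{-2}+c_1^2R^2)\sum\|Z_k\|_\mu^2$ on the right. It is absorbed by taking first $R$
large and then $c_1$ small.
\end{proof}

\section{Exact controllability to trajectories}
\label{s4}

The hypotheses on \eqref{sys} are the following.
\begin{itemize}
\item[(H$_1$)] The schedule is infinite, and $p=\lim k\log(\tau_k/\tau_{k+1})$ exists in
$[1,\infty]$.
\item[(H$_2$)] We have $f(t,x)(\xi)=F(t,\xi,x(\xi))$ and $I_k(x)(\xi)=J_k(\xi,x(\xi))$,
where the real functions $F$ and $J_k/a_k$ are measurable and $L$-Lipschitz in their last
variable. Moreover, $\|f(t,0)\|\leq L$ and $\|I_k(0)\|\leq La_k$.
\item[(H$_3$)] The map $g:PC\to X$ is bounded on bounded sets, and
$\|g(x)\|=o(\|x\|_{PC})$ as $\|x\|_{PC}\to\infty$. If $(x_n)$ is bounded in $PC$ and
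converges to $x$ locally uniformly on each step, then $g(x_n)\to g(x)$.
\end{itemize}
Condition (H$_1$) covers gaps proportional to $k^{-p}\log^s(k+1)$, as well as geometric
gaps. It implies $\log a_k/\log k\to-pq$. Hence $\ell=\infty$ if $pq<2$, and
$k^2a_k\to0$ if $pq>2$. Condition (H$_3$) covers finite sums $\sum g_j(x(s_j))$ with
$0<s_j<b$, where the maps $g_j:X\to X$ are continuous and
$\|g_j(z)\|=O(1+\|z\|^{\nu})$ for some $0<\nu<1$.

We use one control at a time. Given $w_k\in X$, we set either
\[
u=0,\quad v_k=w_k,\quad H=1,\qquad\text{or}\qquad
v=0,\quad u=w_k/a_k\text{ on the $k$th step},\quad H=G .
\]
In both cases the cost is $\sum\|w_k\|$, and the arguments below apply to both.

We first consider \eqref{mild} and the jump conditions with
\begin{equation}
\label{pot}
f(t,y)=V(t,\cdot)y,\qquad I_k(y)=W_ky,\qquad |V|\leq L,\quad |W_k|\leq La_k,
\end{equation}
where $V$ and $W_k$ are real measurable functions. The values $y_k=y(t_k^+)$ obey
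\[
y_k=U_ky_{k-1}+D_kBw_k
\]
with bounded operators $U_k,D_k$, and $D_k$ is the identity for jump controls. Suppose
that $a_k\|\nabla\Phi\|_\infty^2\leq1$. Lemma~\ref{L:vn} gives $\|S_q(t)\|_\Phi\leq C$ for
$t\leq\tau_k$, and $\int_0^{\tau_k}\|T_q(t)\|_\Phi\,dt\leq Ca_k$. If $La_k$ is small
enough, absorbing the potential term in \eqref{mild} gives
\begin{equation}
\label{inside}
\sup_{(t_{k-1},t_k]}\|y\|_\Phi\leq C\big(\|y_{k-1}\|_\Phi+\|w_k\|_\Phi\big).
\end{equation}
The same bound holds with $B$ replaced by the identity. Inserting it in \eqref{mild} and
in the jump condition, we get
\begin{equation}
\label{pert}
\|U_k-S_k\|_\Phi+\|D_k-H_k\|_\Phi\leq C_La_k ,
\end{equation}
where again $S_k=E(a_kA)$ and $H_k=H(a_kA)$. In particular, $\|U_k\|\leq e^{C_La_k}$.

\begin{lemma}
\label{L:block}
There are $C_1,\mu_L\geq1$ and $c_2>0$ with the following property. Consider a block of
$N$ consecutive steps, relabelled $1,\ldots,N$, and let $a$ be the largest of their
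$a_k$. Suppose that
\begin{equation}
\label{cond}
\mu\geq\mu_L,\quad a\mu^2\leq\eps_0,\quad Na\mu\geq C_1,\quad
\max_{k<N}\Big|\log\frac{a_{k+1}}{a_k}\Big|\leq\min\Big\{\frac3N,\,c_2a^2\mu^3\Big\}.
\end{equation}
Then, for all potentials \eqref{pot} and every $y_0\in X$, there are $w_1,\ldots,w_N$
such that
\[
\|y_N\|\leq e^{-c_2Na\mu^2}\|y_0\|,\qquad
\sum_{k=1}^N\|w_k\|+\sup_{(t_0,t_N]}\|y\|\leq e^{C_1\mu+C_LNa}\|y_0\| .
\]
\end{lemma}

\begin{proof}
We take $\mu_L\geq\mu_0$ large. Then $a$ is small and $N\geq10$. Note that
$a_k\geq e^{-3}a$. Extend $(a_k)$ to $\mathbb Z$ by its first and last values. Given
$z_N\in X$, define the adjoint states by $z_{k-1}=U_k^*z_k$.

Fix a smooth function $\Xi$ supported in $[1/5,4/5]$, with $0\leq\Xi\leq1/10$,
$|\Xi'|\leq1$ and $\Xi=1/10$ on $[2/5,3/5]$. Put
\[
h=\tfrac12e^{-3}a\mu^2,\qquad \rho_k=e^{hN\Xi(k/N)},\qquad \theta_k=\rho_k/\rho_{k-1}.
\]
Then $e^{-h}\leq\theta_k\leq e^h$ and
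$|\theta_{k+1}-\theta_k|\leq Ch/N\leq C\kappa^2/C_1$, where $\kappa=a\mu^{3/2}$. So
Theorem~\ref{T:carl} applies if $C_1$ is large and $c_2\leq c_1/2$.

Let $\eta_k=(\min\{1,10k/N,10(N-k)/N\})_+$ and $Z_k=\eta_k\rho_kz_k$, with $Z_k=0$ unless
$0<k<N$. We have $\rho_k=1$ wherever $\eta_k\neq\eta_{k-1}$. Hence
\[
\theta_kZ_{k-1}-S_kZ_k=(U_k^*-S_k)Z_k+(\eta_{k-1}-\eta_k)z_{k-1},\qquad 1\leq k\leq N,
\]
and the left side vanishes for other $k$. By \eqref{pert} with $\Phi=-\mu\varphi$ and
duality,
\[
\|U_k^*-S_k\|_\mu+\|D_k^*-H_k\|_\mu\leq C_La .
\]
These two differences contribute at most
$C_La^2\kappa^{-2}\sum\|Z_k\|_\mu^2=C_L\mu^{-3}\sum\|Z_k\|_\mu^2$ to the right side of
\eqref{carl}. This is absorbed when $\mu_L$ is large. Since $\kappa N\geq1$, we obtain
\[
\sum_k\|Z_k\|_\mu^2\leq C\sum_{k=0}^{N-1}\|z_k\|_\mu^2
+Ce^{hN/5}\sum_{k=1}^N\|BD_k^*z_k\|_\mu^2 .
\]
On the left, keep only the indices in $[2N/5,3N/5]$. There are at least $N/10$ of them,
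and for them $Z_k=e^{hN/10}z_k$. We also have
\[
\|z\|\leq\|z\|_\mu\leq e^{\Lambda\mu}\|z\|,\qquad
e^{-C_LNa}\|z_0\|\leq\|z_k\|\leq e^{C_LNa}\|z_N\| .
\]
It follows that
\begin{equation}
\label{obs}
\|z_0\|^2\leq\Theta^2\Big(e^{-hN/5}\|z_N\|^2+\frac1N\sum_{k=1}^N\|BD_k^*z_k\|^2\Big),
\qquad \Theta=e^{C\mu+C_LNa}.
\end{equation}

By \eqref{obs} and the Riesz theorem, there are $e_0,\ldots,e_N\in X$ with
$\sum\|e_k\|^2\leq\Theta^2\|y_0\|^2$ such that, for every $z_N$,
\[
\langle y_0,z_0\rangle=e^{-hN/10}\langle e_0,z_N\rangle
+N^{-1/2}\sum_{k=1}^N\langle e_k,BD_k^*z_k\rangle .
\]
Take $w_k=-N^{-1/2}e_k$. Then $\sum\|w_k\|\leq\Theta\|y_0\|$, and the identity
\[
\langle y_N,z_N\rangle=\langle y_0,z_0\rangle+\sum_{k=1}^N\langle w_k,BD_k^*z_k\rangle
\]
gives $y_N=e^{-hN/10}e_0$. If $C_1$ and $\mu_L$ are large, then
\[
\log\Theta\leq\Big(\frac C{C_1}+\frac{C_L}{\mu_L^2}\Big)Na\mu^2\leq\frac{hN}{20}.
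\]
This proves the bound on $y_N$ for $c_2\leq e^{-3}/40$. By \eqref{inside} and
\eqref{pert}, $\sup\|y\|\leq Ce^{C_LNa}(\|y_0\|+\sum\|w_k\|)$. Enlarging $C_1$ and $C_L$
completes the proof.
\end{proof}

\begin{theorem}
\label{T:main}
There is $\ell_+\in(0,\infty)$, depending only on $q,\Omega,\omega$, such that system
\eqref{sys} is exactly controllable to trajectories whenever \textup{(H$_1$)--(H$_3$)}
hold and $\ell>\ell_+$. Either $u$ or $v$ may be taken to be zero, and
\[
\|v_k\|+\sup_{(t_{k-1},t_k]}\big(\|u\|+\|x-\bar x\|\big)=O(e^{-ck})
\qquad\text{as }k\to\infty .
\]
\end{theorem}

\begin{proof}
We iterate Lemma~\ref{L:block} in the manner of \cite{LR}, and then use a fixed point
argument of the type found in \cite{FZ}.

\emph{Step 1: bounded potentials.} Since $\ell>0$, we have $pq\leq2$. Hence
$|\log(a_{k+1}/a_k)|\leq3/k$ for large $k$. Let $K$ be large, and divide the steps after
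$t_K$ into the blocks $N<k\leq2N$, where $N=2^jK$ and $j\geq0$. On each block put
$a=\max a_k$ and $\mu=(\eps_0/a)^{1/2}$. For large $K$, every block satisfies
$\mu\geq\mu_L$ and $N\sqrt a\geq\ell_+$. Therefore
\[
Na\mu\geq\eps_0^{1/2}\ell_+,\qquad a^2\mu^3\geq\eps_0^{3/2}\ell_+/N,\qquad
\mu\leq N/\ell_+ .
\]
Put $c_3=c_2\eps_0$. We fix $\ell_+$, independently of $L$, so large that \eqref{cond}
holds and $C_1\mu\leq c_3N/4$. For large $K$ we also have $C_La\leq c_3/4$.

Apply Lemma~\ref{L:block} to the blocks in turn. The block $N<k\leq2N$ starts from a state
of norm at most $e^{-c_3(N-K)}\|y_K\|$. Its controls and states exceed this bound by at
most the factor $e^{c_3N/2}$. Thus, for all potentials \eqref{pot} and every $y_K$, there
are controls with
\begin{equation}
\label{decay}
\|w_k\|+\sup_{(t_{k-1},t_k]}\|y\|\leq e^{c_3K}e^{-c_3k/4}\|y_K\|,\qquad k>K .
\end{equation}

\emph{Step 2: a set-valued map.} Fix $K$ as above, so large that $\bar x$ is defined after
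$t_K$. Let $\delta>0$ and $\hat x\in PC$. For $t>t_K$, put
\[
V_{\hat x}=\frac{\hat x-\bar x}{(\hat x-\bar x)^2+\delta^2}
\big[F(t,\xi,\hat x)-F(t,\xi,\bar x)\big].
\]
Define $W_{\hat x,k}$, for $k>K$, in the same way from $J_k$ and the values at $t_k$.
These potentials satisfy \eqref{pot}.

Let $\mathcal Q(\hat x)$ be the set of all $x\in PC$ with the following two properties.
\begin{itemize}
\item[(a)] Up to and including the jump at $t_K$, $x$ is the uncontrolled solution of the
non-linear equations with initial value $x_0-g(\hat x)$.
\item[(b)] After $t_K$, the difference $y=x-\bar x$ solves the equations with potentials
$V_{\hat x},W_{\hat x,k}$, for some controls such that \eqref{decay} holds.
\end{itemize}
By the contraction principle on each step, the solution in (a) exists, is unique and is a
Lipschitz function of its initial value. By Step~1, $\mathcal Q(\hat x)$ is non-empty. It
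is convex, and its elements satisfy $\|x\|_{PC}\leq C'(1+\|g(\hat x)\|)$, with $C'$
independent of $\hat x$ and $\delta$. By (H$_3$), $\mathcal Q$ maps some closed ball
$\mathcal B$ of $PC$, independent of $\delta$, into itself.

\emph{Step 3: the fixed point.} Let $\mathcal F$ be the Fr\'echet space of functions that
are continuous on each step, with locally uniform convergence on each step. The ball
$\mathcal B$ is closed in $\mathcal F$. On the $k$th step, each element of
$\mathcal Q(\mathcal B)$ has the form
\[
S_q(t-t_{k-1})z+\int_{t_{k-1}}^tT_q(t-s)h(s)\,ds,
\]
where $\|z\|$ and $\|h\|_{L^\infty}$ are bounded independently of $\hat x$ and $\delta$.
The operators $S_q(t),T_q(t)$ are compact and norm continuous for $t>0$, and $\|T_q\|$ is
integrable near zero. By the Arzel\`a--Ascoli theorem, all these elements lie in one
compact subset of $\mathcal F$. Their closed convex hull $\mathcal C\subset\mathcal B$ is
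compact.

To check that the graph is closed, let $\hat x_n\to\hat x$ and $x_n\to x$ in $\mathcal C$,
with $x_n\in\mathcal Q(\hat x_n)$. Then $g(\hat x_n)\to g(\hat x)$, so (a) passes to the
limit and the values $x_n(t_K^+)$ converge. Along a subsequence, the controls converge
weakly for every $k$. For each $t>t_K$, $V_{\hat x_n}(t)\to V_{\hat x}(t)$ boundedly and
in measure. Hence $V_{\hat x_n}(x_n-\bar x)\to V_{\hat x}(x-\bar x)$ in $X$ at time $t$,
and the same is true of the terms containing $W_{\hat x_n,k}$. We can therefore pass to the
weak limit in \eqref{mild}, in the jump conditions and in \eqref{decay}. This gives
$x\in\mathcal Q(\hat x)$.

Lemma~\ref{L:kak} provides $x^\delta\in\mathcal Q(x^\delta)$. Since
$\delta^2|s|/(s^2+\delta^2)\leq\delta$, the function $x^\delta$ solves \eqref{sys} up to
errors in $f$ and $I_k$ that are pointwise at most $L\delta$ and $La_k\delta$. Let
$\delta\to0$ along a sequence for which $x^\delta$ converges in $\mathcal C$ and the
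controls converge weakly. The limit is a mild solution of \eqref{sys}, and $y=x-\bar x$
satisfies \eqref{decay}. In particular, the controls are admissible. The bound on $u$
follows because $1/a_k=O(k^2)$.
\end{proof}

The theorem also yields approximate controllability at the final time, with no
controllability assumption on the linear part.

\begin{corollary}
In the setting of Theorem~\ref{T:main}, suppose that $\sum a_k<\infty$. For all
$x_0,x_b\in X$ and $\eps>0$, there are admissible controls and a mild solution such that
$x(b^-)$ exists and $\|x(b^-)-x_b\|<\eps$.
\end{corollary}

\begin{proof}
For large $K$, let $\bar x$ be the uncontrolled solution with $\bar x(t_K^+)=x_b$. On the
$k$th step and in the jump that ends it, the non-linear terms contribute at most
$C_La_k(1+\|\bar x(t_{k-1}^+)\|)$. So $\bar x$ is bounded, uniformly in $K$. Put
$r_j=\sum_{i>j}a_i$. For $k>j\geq K$ and $t\in(t_{k-1},t_k]$, we get
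\[
\|\bar x(t)-S_q(t-t_{k-1})S_{k-1}\cdots S_{j+1}\bar x(t_j^+)\|\leq C'r_j ,
\]
with $C'$ independent of $j,k,K$. The operator product converges strongly as
$t\uparrow b$, and $r_j\to0$, so $\bar x(b^-)$ exists. By \eqref{simon}, the product lies
between $e^{-\Gamma(1-q)r_jA}$ and the identity. Taking $j=K$, we see that
$\bar x(b^-)\to x_b$ as $K\to\infty$. Now apply Theorem~\ref{T:main} to $\bar x$.
\end{proof}

\section{Optimality}
\label{s5}

The lower bounds combine subordination with an off-diagonal estimate for the heat
semigroup, as in \cite{CEM}. We need test functions that stay exponentially small on
$\omega$ at all times.

\begin{lemma}
\label{L:hid}
Suppose that $\omega$ is not dense in $\Omega$. There is $c_*>0$ such that, for every large
$\lambda$, some $z_\lambda\in H_0^1(\Omega)$ satisfies
\[
\|z_\lambda\|=1,\qquad\|\nabla z_\lambda\|^2\leq\lambda,\qquad
\sup_{s\geq0}\|Be^{-sA}z_\lambda\|\leq e^{-c_*\sqrt\lambda}.
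\]
For the dilated pair $(R\Omega,R\omega)$, one can take the constant $Rc_*$.
\end{lemma}

\begin{proof}
Take a ball $O\subset\Omega$ at distance $\rho>0$ from $\omega$. By Weyl's law, there is
$\theta>0$ such that, for large $\lambda$, $O$ has more Dirichlet eigenvalues up to
$\lambda$ than $\Omega$ has up to $\theta\lambda$. So some unit combination $z_\lambda$ of
the former eigenfunctions, extended by zero, is orthogonal to all of the latter. It
satisfies $\|\nabla z_\lambda\|^2\leq\lambda$ and
$\|e^{-sA}z_\lambda\|\leq e^{-\theta\lambda s}$.

Lemma~\ref{L:vn}, with $h(\zeta)=e^{-\zeta}$, $a=s$, $\eps=\rho^2/(4s)$ and
$\Phi=\frac\rho{2s}\operatorname{dist}(\cdot,O)$, gives the Davies--Gaffney bound
$\|Be^{-sA}z_\lambda\|\leq e^{-\rho^2/(4s)}$. The larger of $\theta\lambda s$ and
$\rho^2/(4s)$ is at least $\frac12\rho\sqrt{\theta\lambda}$, so we can take
$c_*=\frac12\rho\sqrt\theta$. A dilation multiplies $\rho$ by $R$ and leaves $\theta$
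unchanged.
\end{proof}

By \eqref{sub}, any product of the operators $S_k$ is an average of the operators
$e^{-sA}$, $s\geq0$. Likewise, $T_q(t)$ is $q\gamma t^{q-1}$ times such an average.
Iterating \eqref{mild} for the linear system and using Lemma~\ref{L:hid}, we find
\begin{equation}
\label{test}
|\langle x(t_n)-S_n\cdots S_1x_0,z_\lambda\rangle|
\leq\gamma e^{-c_*\sqrt\lambda}\,\mathcal N(u,v).
\end{equation}
The function $s\mapsto\prod_{k\leq n}E(a_ks)$ is the Laplace transform of a probability
measure, so it is convex and decreasing. Jensen's inequality for the spectral measure of
$z_\lambda$, together with \eqref{simon}, gives
\begin{equation}
\label{jensen}
\langle S_n\cdots S_1z_\lambda,z_\lambda\rangle
\geq\prod_{k\leq n}\frac1{1+\Gamma(1-q)a_k\lambda}.
\end{equation}

\begin{theorem}
\label{T:sharp}
\begin{itemize}
\item[(i)] Suppose that $\omega$ is not dense in $\Omega$, and that the schedule, finite or
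infinite, satisfies
\[
\liminf_{\lambda\to\infty}\frac{\mathcal D(\lambda)}{\sqrt\lambda}<\frac{c_*}{\Gamma(1-q)},
\qquad\text{where }\mathcal D(\lambda)=\sum_k\log(1+a_k\lambda).
\]
Then the initial states of the linear system that can be steered to zero by admissible
controls form a meagre subset of $X$. This applies to every finite schedule. It also
applies if \textup{(H$_1$)} holds and $\ell<\ell_-:=c_*/(6\Gamma(1-q))$.
\item[(ii)] Under \textup{(H$_1$)}, the following are equivalent:
\begin{itemize}
\item[(a)] $k^2\tau_k^q\to\infty$;
\item[(b)] system \eqref{sys} is exactly controllable to trajectories for all
$\Omega,\omega$ and all data satisfying \textup{(H$_2$)} and \textup{(H$_3$)};
\item[(c)] the linear system is null controllable for all $\Omega,\omega$.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $P$ be the product of all the $S_k$, taken as a strong limit for an infinite
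schedule. By \eqref{jensen} and Bernoulli's inequality,
$\|Pz_\lambda\|\geq e^{-\Gamma(1-q)\mathcal D(\lambda)}$. Hence the family
$e^{c_*\sqrt\lambda}Pz_\lambda$ is unbounded in $X$. If $x_0$ can be steered to zero, then
\eqref{test} shows that the inner products of $x_0$ with this family are bounded. By the
Banach--Steinhaus theorem, such $x_0$ form a meagre set.

For a finite schedule, $\mathcal D(\lambda)=O(\log\lambda)$. Now assume (H$_1$) and
$\ell<\infty$, so that $pq\geq2$. It suffices to show that
$\liminf\mathcal D(\lambda)/\sqrt\lambda\leq6\ell$.

If $pq>2$, then for every $\eta>0$ we have $a_k\leq\eta^2k^{-2}$ for large $k$. Since
$\sum_k\log(1+\eta^2\lambda k^{-2})\leq\pi\eta\sqrt\lambda$, it follows that
$\mathcal D(\lambda)=o(\sqrt\lambda)$.

If $pq=2$, then $j^{3/2}a_j$ is eventually decreasing and $j^3a_j$ is eventually
increasing. For large $k$ and $\lambda=1/a_k$, we get
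\[
\mathcal D(\lambda)\leq O(\log k)+\sum_{j\leq k}\log\frac{2k^3}{j^3}
+\sum_{j>k}\Big(\frac kj\Big)^{3/2}\leq O(\log k)+(5+\log2)k\leq6k .
\]
Thus $\mathcal D(\lambda)/\sqrt\lambda\leq6k\sqrt{a_k}$, as required.

(ii) Theorem~\ref{T:main} shows that (a) implies (b), and (c) is a special case of (b). If
(a) fails, then $\ell<\infty$. By Lemma~\ref{L:hid}, a sufficiently dilated pair with
non-dense $\omega$ has $\ell_->\ell$, so (c) fails by part (i).
\end{proof}

\begin{remark}
Let $\tau_k$ be proportional to $k^{-p}$, $p>1$, and let $\omega$ be non-dense. If $p<2/q$,
Theorem~\ref{T:main} applies for every horizon $b$. If $p>2/q$, the linear system is null
controllable for no $b$. If $p=2/q$, then $\ell$ is a constant multiple of $b^{q/2}$, so
controllability holds for long horizons and fails for short ones.
\end{remark}

We turn to finite schedules, which are the ones considered in \cite{GDT}.

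\begin{theorem}
\label{T:finite}
Assume \textup{(H$_2$)} and $g=0$, and let $t_k=kb/(m+1)$. If $m$ is large in terms of
$q,\Omega,\omega,b,L$, then for every $x_0\in X$ and every trajectory $\bar x$ on $(0,b]$
there are controls with
\[
\mathcal N(u,v)\leq C_L\|x_0-\bar x(0)\|,\qquad
\|x(b)-\bar x(b)\|\leq e^{-cm}\|x_0-\bar x(0)\| .
\]
Either $u$ or $v$ may be taken to be zero.
\end{theorem}

\begin{proof}
All the $a_k$ equal $a=(b/(m+1))^q$. We claim that, for potentials \eqref{pot} and
$C_L/a\leq n\leq m$, there are controls on the first $n$ steps with
\begin{equation}
\label{equal}
\sum\|w_k\|\leq C_L\|y_0\|,\qquad\|y_n\|\leq e^{-cn}\|y_0\| .
\end{equation}
Let $\mu_j=2^j\mu_L$ for $0\leq j\leq J$, where $J$ is the largest integer with
$a\mu_J^2\leq\eps_0$. Put $R=\max\{C_1,4C_1/c_2\}$ and $N_j=\lceil R/(a\mu_j)\rceil$. Then
$N_ja\leq R+1$ and $\sum N_j\leq C/a$. Apply Lemma~\ref{L:block} to consecutive blocks with
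the parameters $(N_j,\mu_j)$, $j=0,\ldots,J$. Then repeat the last block as often as it
fits into the first $n$ steps.

A block with parameter $\mu$ multiplies the norm of the state by at most $e^{-4C_1\mu}$.
Its cost is at most $C_Le^{C_1\mu}$ times the norm of its initial state. The parameter at
most doubles from one block to the next, so the $i$th block costs at most
$C_Le^{-2C_1i}\|y_0\|$. This gives the first bound in \eqref{equal}. The blocks with
parameter $\mu_J$ cover at least $n/2$ steps, and $a\mu_J^2\geq\eps_0/4$. Together they
multiply the norm by at most $e^{-c_2\eps_0n/8}$. Fewer than $N_J$ steps remain, and
without control they multiply it by at most $C_L$. This proves the claim.

Since $ma\to\infty$, we may take $n=m$. The last step contributes a bounded factor. Now
repeat Steps~2 and~3 of the proof of Theorem~\ref{T:main} with $K=0$, replacing
\eqref{decay} by the two asserted inequalities. They are convex, they pass to weak limits,
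and for fixed $m$ they bound the states independently of the potentials.
\end{proof}

Finally, we optimize over both the controls and the impulse times. For the linear system
and a budget $\beta>0$, let
\[
\mathcal J_m(\beta)=\inf_{0<t_1<\cdots<t_m<b}\ \sup_{\|x_0\|\leq1}\
\inf_{\mathcal N(u,v)\leq\beta}\|x(b)\| .
\]

\begin{theorem}
\label{T:opt}
If $\omega$ is not dense in $\Omega$, then for all $b,\beta>0$,
\[
\lim_{m\to\infty}\frac{\log\mathcal J_m(\beta)}{m\log m}=-(2-q).
\]
This rate is attained by equally spaced impulses and jump controls alone.
\end{theorem}

\begin{proof}
Put $a=(b/(m+1))^q$. For the lower bound, take any schedule, $\sqrt\lambda=m\log^2m$ and
$x_0=z_\lambda$. The function $\tau\mapsto\log(1+\Gamma(1-q)\tau^q\lambda)$ is concave, so
\eqref{test} and \eqref{jensen} give
\[
\|x(b)\|\geq\big(1+\Gamma(1-q)a\lambda\big)^{-m-1}-\gamma\beta e^{-c_*m\log^2m}
=m^{-(2-q+o(1))m}.
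\]

For the upper bound, take equal steps and $\|x_0\|\leq1$. By \eqref{simon}, an uncontrolled
step multiplies the norm by at most $(1+a\lambda_1)^{-1}$, where $\lambda_1>0$ is the first
eigenvalue of $A$. After $O(1/a)=o(m)$ such steps, the state is so small that the controls
in \eqref{equal} cost at most $\beta/2$. We use them on the next
$n=\lfloor m/\sqrt{\log m}\rfloor$ steps and reach a state $y$ with $\|y\|\leq e^{-cn}$.

By Lemma~\ref{L:lr} and duality, there is $w$ with $\|w\|\leq Ce^{C\sqrt\lambda}\|y\|$ such
that $y+Bw$ is orthogonal to all eigenfunctions with eigenvalue at most $\lambda$. Choose
$\sqrt\lambda=cn/(2C)$. For large $m$, we have $\|w\|\leq\beta/2$ and $\|y+Bw\|\leq1$. Add
$w$ to the last jump control used, and leave the remaining $m-o(m)$ steps uncontrolled. By
\eqref{simon}, each of them multiplies the norm by at most $(1+a\lambda)^{-1}$. Since
$\log(1+a\lambda)=(2-q+o(1))\log m$, the upper bound follows.
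\end{proof}

\end{document}
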